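# WORST-CASE RATES OF THE MIRZOAKHMEDOV–URYAS'EV STEP ADJUSTMENT IN THE DETERMINISTIC CASE

Claude

*Autonomous unpublished manuscript*

The projected gradient method with exponential step adjustment is studied on a convex compactum, without noise or damping. For convex functions with a $\nu$-Hölder gradient, $0<\nu<1$, the worst-case error of the arithmetic mean of $N$ iterates is shown to have the exact order $N^{-\theta}$, where $\theta=2\nu/(1+\nu)$. For the step-weighted (Cesaro) mean, in unrestricted dimension, the exact order is $N^{-\theta^2}$. For nonsmooth strongly convex functions and a sufficiently small gain, the exact order for the arithmetic mean is $(\ln N/N)^{1/2}$. Neither order for the arithmetic mean can be improved by another adjustment with bounded gain or by another averaging. The iterates themselves may converge arbitrarily slowly for a strongly convex function of one variable.

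Mirzoakhmedov and Uryas'ev /1/ multiply the step at each iteration by the exponential of a scalar product between the new gradient and the last displacement. Their Theorem 2 states that, with exact bounded subgradients, the method converges for strongly convex functions. It gives no rate. We find the worst-case rates, and determine how much can be gained by changing the adjustment or the averaging.

Rules of this kind are now called hypergradient descent /2, 3/. Stochastic variants were studied in /4, 5/. The closest rate estimates known to us are those of /6/, which assume a Lipschitz gradient and use a normalized update with safeguards; see /7/ for a stochastic continuation. Our upper bounds need neither a Lipschitz gradient nor safeguards. We know of no earlier matching bounds for such rules on the classes below.

Other step controls attain $N^{-(1+\nu)/2}$ in the Hölder case /8, 9/ and $N^{-1}$ in the strongly convex case /10/. Every adjustment with bounded gain therefore loses a power of $N$. On the other hand, in the Hölder case the rule of /1/ with arithmetic averaging gains a power of $N$ over exact line search, which it was designed to imitate.

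## 1. Statement of the problem and informal explanation of the estimates

We minimize a convex function $f$ on a convex compactum $X\subset R^n$ of diameter at most $c_2$. At each $x\in X$ a subgradient $g(x)$ is available, with $\|g(x)\|\le c_1$. Let $x^*$ be a minimum point and $f^*=f(x^*)$. Given $x^0\in X$ and $\rho_0>0$, put $g^s=g(x^s)$ and

$$x^{s+1}=\Pi_X(x^s-\rho_sg^s),\qquad T_s=(g^s,\,x^{s-1}-x^s).\tag{1.1}$$

The adjustment (3.1) of /1/, with gain $a>0$, is

$$\rho_s=\rho_{s-1}\exp(aT_s),\qquad s=1,2,\dots.\tag{1.2}$$

We consider two classes of problems.

- **Class $H_\nu$**, $0<\nu<1$: $f$ is convex in $R^n$, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y$.
- **Class $S$**, that of Theorem 2 of /1/: $f(x)\ge f(y)+(g(y),x-y)+t\|x-y\|^2$ for $x,y\in X$, where $t>0$.

Write $\varepsilon_s=f(x^s)-f^*$ and

$$q=1+\frac1\nu,\qquad \theta=\frac2q,\qquad m=\frac1{1-\theta}=\frac q{q-2},\qquad \bar x^N=\Big(\sum_{s=0}^N\rho_s\Big)^{-1}\sum_{s=0}^N\rho_sx^s .$$

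Thus $\bar x^N$ is the Cesaro mean of /1/. The letters $c,C$ denote positive constants that depend only on the parameters of the class and of the rule, and not on $n$ or $N$. The examples in Sections 3, 4 and 6 may depend on $N$.

The following heuristic picture is not used in the proofs. Two things can slow the method in $H_\nu$.

In a ravine the iterates cross the floor at every step, and $T_s\approx-\rho_s^m$. Then $\rho_s\approx s^{\theta-1}$ and the steps add up to only $N^\theta$. The step has become too small.

In a vortex the iterates circulate around a level set, with gradients of length $\gamma$ and error about $\rho_0\gamma^2$. Each gradient is almost orthogonal to the preceding displacement. Smoothness forces a signal only of size $|T_s|\approx\gamma^q$, so the vortex survives for $\gamma^{-q}$ iterations. The step stays too large, and the error is again $N^{-\theta}$.

The Cesaro mean suffers from both in succession. A vortex lasting $N^\theta$ iterations carries as much weight as all the later iterations spent in a ravine, and this squares the exponent.

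## 2. Upper estimates

**Theorem 1.** Let the steps be given by (1.2), with any $a,\rho_0>0$, and let $N\ge2$.

1) In class $H_\nu$,

$$\frac1N\sum_{s=1}^N\varepsilon_s\le CN^{-\theta},\qquad f(\bar x^N)-f^*\le CN^{-\theta^2}.\tag{2.1}$$

2) In class $S$, for any $\alpha\in(0,1/2]$ with $\alpha ac_1^2<4t$,

$$\frac1N\sum_{s=1}^N\varepsilon_s\le C\big[N^{-\alpha}+(\ln N/N)^{1/2}\big],\tag{2.2}$$

where $C$ also depends on $\alpha$. If $a<8t/c_1^2$, we may take $\alpha=1/2$.

By convexity, the bounds on the mean error also apply to the arithmetic mean of $x^1,\dots,x^N$.

**Proof.** Put $\Delta_s=x^s-x^{s+1}$, $r_s=\|x^s-x^*\|$ and

$$D_s=\varepsilon_s-\varepsilon_{s+1}-T_{s+1},\qquad w_s=\rho_s\exp(a\varepsilon_s).$$

Convexity gives $0\le D_s\le2c_1c_2$. The first lemma refines the telescoping argument in (4.2), (4.3) of /1/.

**Lemma 1.** We have $\rho_s\le w_s\le C\rho_s$ and, for every fixed $p>0$,

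$$w_{s+1}=w_s\exp(-aD_s),\qquad \sum_{s=0}^\infty w_s^pD_s\le C.\tag{2.3}$$

**Proof.** The first claim follows from $0\le\varepsilon_s\le c_1c_2$, and the identity from (1.2). Since $D_s$ is bounded, $w_s^pD_s\le C(w_s^p-w_{s+1}^p)$, and the sum telescopes. This proves the lemma.

In particular, $w_s$ is non-increasing, $\rho_s\le C$ and $\rho_{s+1}\le C\rho_s$.

For arbitrary steps, the projection satisfies $(\rho_sg^s-\Delta_s,\,x^{s+1}-x)\le0$ for $x\in X$. Taking $x=x^s$ and $x=x^*$, we get

$$\|\Delta_s\|^2\le\rho_s(g^s,\Delta_s),\qquad 2\rho_s(g^s,x^{s+1}-x^*)\le r_s^2-r_{s+1}^2-\|\Delta_s\|^2.\tag{2.4}$$

Also $\varepsilon_{s+1}\le\varepsilon_s-T_{s+1}\le(g^s,x^s-x^*)-(g^{s+1},\Delta_s)$. Hence

$$2\rho_s\varepsilon_{s+1}\le r_s^2-r_{s+1}^2+2\rho_s(g^s-g^{s+1},\Delta_s)-\|\Delta_s\|^2.\tag{2.5}$$

Consider class $H_\nu$. The function $\varphi(x)=f(x)-(g^{s+1},x)$ is minimal at $x^{s+1}$. Therefore, for every $u$,

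$$\varphi(x^{s+1})\le\varphi(x^s)+(g^s-g^{s+1},u)+\frac L{1+\nu}\|u\|^{1+\nu}.$$

Minimizing over $u$ gives the standard inequality $D_s\ge q^{-1}L^{-1/\nu}\|g^s-g^{s+1}\|^q$. The last two terms of (2.5) together do not exceed $\rho_s^2\|g^s-g^{s+1}\|^2$. So, again for arbitrary steps,

$$2\rho_s\varepsilon_{s+1}\le r_s^2-r_{s+1}^2+C\rho_s^2D_s^\theta.\tag{2.6}$$

Next, (2.4) gives

$$T_{s+1}\ge\rho_s^{-1}\|\Delta_s\|^2-L\|\Delta_s\|^{1+\nu}\ge-L(L\rho_s)^m,$$

because the middle expression is negative only when $\|\Delta_s\|^{1-\nu}<L\rho_s$. Since the steps are bounded, $\rho_{s+1}^{-m}\le\rho_s^{-m}\exp(C\rho_s^m)\le\rho_s^{-m}+C$. Thus

$$\rho_s\ge c(s+1)^{\theta-1}.\tag{2.7}$$

Divide (2.6) by $w_s$ and sum over $s<N$. Summation by parts, Hölder's inequality, (2.3) and (2.7) yield

$$c\sum_{s=1}^N\varepsilon_s\le\frac{c_2^2}{w_{N-1}}+CN^{1-\theta}\Big(\sum_sw_s^{1/\theta}D_s\Big)^\theta\le CN^{1-\theta}.$$

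Now sum (2.6) without dividing, and put $P=\rho_0+\dots+\rho_N$. Using $\rho_{s+1}\le C\rho_s$, we obtain

$$\sum_{s=0}^N\rho_s\varepsilon_s\le C+CP^{1-\theta}\Big(\sum_s\rho_s^{1+1/\theta}D_s\Big)^\theta\le C+CP^{1-\theta}.$$

By (2.7), $P\ge cN^\theta$. Dividing by $P$ and using convexity completes the proof of (2.1).

Consider class $S$. Here $T_{s+1}\ge-c_1^2\rho_s$, so that

$$\rho_{s+1}\ge\rho_s\exp(-ac_1^2\rho_s),\qquad\rho_s\ge c/(s+1).\tag{2.8}$$

Since $D_s\ge t\|\Delta_s\|^2$ and $a\sum_{s<N}D_s=\ln(w_0/w_N)\le C\ln N$, we have

$$\sum_{s<N}\|\Delta_s\|\le C(N\ln N)^{1/2}.\tag{2.9}$$

Strong convexity gives $(g^s,x^s-x^*)\ge\varepsilon_s+tr_s^2\ge2tr_s^2$, whence

$$r_{s+1}^2\le(1-4t\rho_s)r_s^2+c_1^2\rho_s^2.$$

We show by induction that $r_s^2\le B\rho_s^\alpha$ for a large constant $B$. For $s=0$ this follows from $r_0\le c_2$. If $\rho_s>1/(4t)$, then $\rho_{s+1}\ge e^{-ac_1c_2}/(4t)$, and the claim for $s+1$ follows from $r_{s+1}\le c_2$. If $\rho_s\le1/(4t)$ and $B(4t-\alpha ac_1^2)\ge c_1^2(4t)^{\alpha-1}$, then, by (2.8),

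$$r_{s+1}^2\le B\rho_s^\alpha(1-\alpha ac_1^2\rho_s)\le B\rho_{s+1}^\alpha.$$

Consequently,

$$\sum_{s<N}\frac{r_s^2-r_{s+1}^2}{w_s}\le C+B\sum_{s=1}^{N-1}w_s^\alpha\Big(\frac1{w_s}-\frac1{w_{s-1}}\Big)\le C+B\int_0^{1/w_{N-1}}u^{-\alpha}du\le CN^{1-\alpha}.$$

After division by $w_s$, the scalar product term in (2.5) is at most $4c_1\|\Delta_s\|$. Summing and using (2.9), we obtain (2.2). The theorem is proved.

## 3. Lower estimates for all adjustments with bounded gain

We now allow any steps that satisfy

$$\rho_s\ge\rho_{s-1}\exp(-A|T_s|).\tag{3.1}$$

They may be random and may use complete knowledge of $f$. Rule (1.2) satisfies (3.1) with $A=a$.

**Theorem 2.** Fix $A,\rho_0>0$. For every sufficiently large $N$, each of the two classes contains a problem in $R^3$ with the following property. For all steps satisfying (3.1), every point $x$ of the convex hull of $x^0,\dots,x^N$ satisfies

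$$f(x)-f^*\ge cN^{-\theta}\ \text{ in }H_\nu,\qquad f(x)-f^*\ge c(\ln N/N)^{1/2}\ \text{ in }S.$$

**Proof.** We first need an interpolation lemma. Its proof uses the duality argument of /11/; more general extension theorems are in /12/.

**Lemma 2.** Put $K=2^{q-1}L^{-1/\nu}$. Suppose that finitely many triples $(x^i,g^i,f_i)$ have margins

$$\mu_{ij}:=f_j-f_i+(g^i,x^i-x^j)\ge K\max\{\|g^i\|,\|g^j\|\}^q,\qquad i\ne j.\tag{3.2}$$

Then there is a convex $f$ on $R^n$, whose gradient is $\nu$-Hölder with constant $L$, such that $f(x^i)=f_i$ and $\nabla f(x^i)=g^i$.

**Proof.** Put $\psi(g)=K\|g\|^q/(2q)$ and

$$B(g,g')=\psi(g)-\psi(g')-(\nabla\psi(g'),g-g').$$

Then $0\le B(g,g')\le K\max\{\|g\|,\|g'\|\}^q$. Define

$$\phi(g)=\max_j\{(g,x^j)-f_j+B(g,g^j)\}.$$

We have $\phi(g)\ge(g,x^i)-f_i$, and by (3.2) equality holds at $g=g^i$. Hence the conjugate $f=\phi^*$, which is finite everywhere, satisfies $f(x^i)=f_i$ and $g^i\in\partial f(x^i)$.

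The function $\phi-\psi$ is convex. For $g\in\partial f(x)$ and $g'\in\partial f(x')$ this gives

$$(x-x',g-g')\ge(\nabla\psi(g)-\nabla\psi(g'),g-g')\ge2^{1-q}K\|g-g'\|^q.$$

The last step is the usual monotonicity inequality for $\|g\|^{q-2}g$, whose constant is $2^{2-q}$. It follows that $\|g-g'\|\le L\|x-x'\|^\nu$. The lemma is proved.

We next construct a cycle; see /13/ for cycles as counterexamples to other methods. Let $v^0,v^1,v^2$ be coplanar unit vectors with $(v^i,v^j)=-1/2$ for $i\ne j$, the indices being taken modulo 3. Let $e$ be a unit normal to their plane. For $\kappa,\gamma>0$ and $\eta\ge0$, put

$$p^i=\kappa v^i,\qquad u^i=\eta v^i-\gamma v^{i+1},\qquad X=\operatorname{conv}\{p^0,p^1,p^2\}+[0,\kappa]e.$$

Direct calculation gives

$$(u^i,p^i-p^{i-1})=\tfrac32\kappa\eta,\qquad(u^i,p^i-p^{i+1})=\tfrac32\kappa(\gamma+\eta),\qquad(u^i,p^i)=\kappa(\tfrac12\gamma+\eta).\tag{3.3}$$

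The vector $z=p^i-\rho u^i-p^{i+1}$ is orthogonal to $e$, and

$$(z,v^i-v^{i+1})=\tfrac32[2\kappa-\rho(\gamma+\eta)],\qquad(z,v^{i-1}-v^{i+1})=\tfrac32(\kappa-\rho\gamma).$$

Therefore $\Pi_X(p^i-\rho u^i)=p^{i+1}$ whenever $\rho\gamma\ge2\kappa$.

Suppose that $g(p^i)=u^i$ and $x^0=p^0$. By induction and (3.1), the points $x^0,\dots,x^N$ run around the triangle, with $T_s=-\frac32\kappa\eta$, provided that

$$\rho_0\exp(-\tfrac32A\kappa\eta N)\ge2\kappa/\gamma.\tag{3.4}$$

It remains to supply the functions.

*Class $H_\nu$.* Define the parameters by

$$\tau=\frac1{2AN},\qquad K(2\gamma)^q=\tau,\qquad\kappa=\frac{\rho_0\gamma}4,\qquad\frac32\kappa\eta=\tau.$$

Then (3.4) holds. Since $q>2$, for large $N$ we also have $\eta\le\gamma$ and $\tau\le\kappa\gamma/8$. Take the five triples

$$(p^i,\ u^i,\ \kappa\gamma/4),\quad i=0,1,2,\qquad(0,\ -\gamma e/4,\ \kappa\gamma/8),\qquad(\kappa e,\ 0,\ 0).$$

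All the gradients have length at most $2\gamma$. By (3.3), the margins between vertices are at least $\tau$, and all the other margins are at least $\kappa\gamma/8$. Lemma 2 therefore supplies $f$.

The last triple shows that $f^*=0$. The fourth shows that $f\ge\kappa\gamma/8\ge cN^{-\theta}$ on the whole triangle. The set $X$ has diameter $O(\kappa)$ and contains a zero of $\nabla f$, so the bounds $c_1,c_2$ hold for large $N$.

*Class $S$.* Put $\gamma=c_1/2$, $\kappa^2=\ln N/(18AtN)$, $\eta=3t\kappa$, and

$$f(x)=t\|x\|^2+\max\Big\{\max_i\,(t\kappa v^i-\gamma v^{i+1},x),\ \frac\gamma4\big(\kappa-(e,x)\big)\Big\}.\tag{3.5}$$

At $p^i$ the linear forms with indices $i,\ i+1,\ i-1$ equal, respectively,

$$\kappa(\gamma/2+t\kappa),\qquad\kappa(\gamma/2-t\kappa/2),\qquad-\kappa(\gamma+t\kappa/2).$$

The last affine function equals $\gamma\kappa/4$. Hence $f$ is differentiable at $p^i$, with gradient $u^i$.

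The left side of (3.4) is $\rho_0N^{-1/4}$, so (3.4) holds for large $N$. So do the bounds $c_1,c_2$. On the triangle $f\ge\gamma\kappa/4$, whereas $f(\kappa e)=t\kappa^2$. This gives the second estimate, and the theorem is proved.

**Corollary.** Strong convexity cannot be replaced by convexity in Theorem 2 of /1/, for any $a,\rho_0>0$, even if only Cesaro convergence is required.

Indeed, take $t=\eta=0$ and $\kappa\le\rho_0\gamma/2$ in (3.5), and choose the subgradient $u^i$ at $p^i$. Then $T_s=0$ and the cycle continues for ever. Every average of the iterates has error at least $\gamma\kappa/4$.

## 4. Lower estimates when the constraints are inactive

In class $H_\nu$ the projection is not the cause of slow convergence, at least in high dimension. The next construction also treats arbitrary gains and the Cesaro mean.

**Theorem 3.** In each of the following cases, for every sufficiently large $N$, there is a problem of class $H_\nu$ in dimension at most $2N+2$ on which the projection is inactive up to iteration $N$ and the stated estimate holds.

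1) Let $\rho_s$ be a function of $s,T_1,\dots,T_s$. Suppose that $|\ln(\rho_s/\rho_{s-1})|\le A|T_s|$ whenever $\rho_0/2\le\rho_{s-1}\le2\rho_0$ and $|T_s|\le1/A$. Then $f-f^*\ge cN^{-\theta}$ on the convex hull of $x^0,\dots,x^N$.

2) Let the rule be arbitrary, except that $\rho_s=\rho_{s-1}$ whenever $T_s=0$. Then $f-f^*\ge cN^{-2\nu/(1-\nu)}$ on this convex hull.

3) Let the rule be (1.2). Then $f(\bar x^N)-f^*\ge cN^{-\theta^2}$.

Case 1) includes the additive rule $\rho_s=\rho_{s-1}+\lambda(g^s,g^{s-1})$ of /3/. Case 2) includes schemes (1.2) and (1.3) of /1/ with any data-dependent gains. Its estimate rules out the rate $N^{-(1+\nu)/2}$ for all such rules when $\nu<\sqrt5-2$.

**Proof.** We prescribe the steps and the signals, and then construct a function that produces them. As in the classical lower bounds of /14/, a new orthogonal direction is used at each iteration.

**Lemma 3.** There are constants $K_1,k>0$ such that the following holds for all sufficiently small $\kappa>0$. Put $F=\kappa^2/(8\rho_0)$ and $\tau=K_1\kappa^q$. Let $2\le M\le N$, and let the numbers $\rho_s>0$ and $\tau_s\in[0,\kappa^2]$, $1\le s\le N$, satisfy these conditions:

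a) $\rho_0/2\le\rho_s\le2\rho_0$ for $s\le M$;

b) either $\tau_1=\dots=\tau_M=\tau$, or $M\tau\le F$;

c) for $s>M$, we have $\rho_s\le\rho_{s-1}$ and $0<\tau_s\le k\rho_s^m$, and $\tau_{M+1}\ge\dots\ge\tau_N$.

Then there is a problem of class $H_\nu$, in dimension $M+N+2$, on which the method with steps $\rho_s$ needs no projection and gives $T_s=-\tau_s$. Every convex combination of $x^0,\dots,x^N$ that gives total weight at least $3/4$ to $x^0,\dots,x^M$ has error at least $F/4$.

**Proof.** Take an orthonormal basis $e_*,e_0,\dots,e_M,e'_1,\dots,e'_N$, and put $e_{M+1}=0$. Define

$$y^s=\begin{cases}\kappa(e_*+e_s+e_{s+1}),&s\le M,\\0,&s>M,\end{cases}\qquad x^s=y^s+(\rho_s\tau_s)^{1/2}e'_s,\qquad g^s=\frac{x^s-x^{s+1}}{\rho_s},$$

with the conventions $\tau_0=0$, $x^0=y^0$ and $x^{N+1}=0$.

For $s\le M$, assign the value $f_s=F$ in the first alternative of b), and $f_s=F+(M-s)\tau$ in the second. In both cases $F\le f_s\le2F$. For $s>M$, assign $f_s=\tau_s/2$. Add two further triples,

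$$(0,\ 0,\ 0),\qquad(\kappa e_*,\ Fe_*/\kappa,\ F/2).\tag{4.1}$$

The difference $y^i-y^{i+1}$ equals $\kappa(e_i-e_{i+2})$ for $i<M$, and $\kappa(e_*+e_M)$ for $i=M$. Taking scalar products, we find that

$$(g^i,x^i-x^{i-1})=\tau_i,\qquad1\le i\le N.\tag{4.2}$$

For every other point $x^j\ne x^i$, including those of (4.1),

$$(g^i,x^i-x^j)\ge\begin{cases}\kappa^2/\rho_i\ge4F,&i\le M,\\ \tau_i,&i>M.\end{cases}\tag{4.3}$$

Put $\beta_i=K\|g^i\|^q$. For $i\le M$, and for the second triple in (4.1), we have $\|g^i\|\le C\kappa$. Choose $K_1$ so that $\beta_i\le\tau$ for these triples, and take $\kappa$ so small that $\tau\le F/2$. For $i>M$, condition c) gives $\|g^i\|^2\le2\tau_i/\rho_i$. Since $m(q/2-1)=q/2$, we get

$$\beta_i\le K2^{q/2}k^{q/2-1}\tau_i\le\tau_i/2$$

for small $k$. Thus $\beta_j\le f_j$ for every triple.

We must check that $\mu_{ij}\ge\max\{\beta_i,\beta_j\}$. This follows from (4.2) and (4.3), case by case:

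- If $i\le M$ and $j=i-1$, then $\mu_{ij}=f_{i-1}-f_i+\tau_i\ge\tau$.
- If $i\le M$ and $j$ is any other index, then $\mu_{ij}\ge f_j+2F$.
- If $i>M$, then $\mu_{ij}\ge f_j+f_i$.
- If $i$ is the first triple in (4.1), then $\mu_{ij}=f_j$ and $\beta_i=0$.
- If $i$ is the second triple in (4.1), then $\mu_{ij}\ge F/2$ for $j\le M$, and $\mu_{ij}=f_j+F/2$ otherwise.

Lemma 2 now supplies $f$. Take for $X$ a ball of radius $C\kappa$ about the origin that contains all the points. The bounds $c_1,c_2$ hold for small $\kappa$.

The points $x^s$ are the iterates of the method, and (4.2) says that $T_s=-\tau_s$. Finally, (4.1) gives $f^*=0$ and

$$f(x)\ge F\big[(x,e_*)/\kappa-1/2\big].$$

Since $(x^s,e_*)$ equals $\kappa$ for $s\le M$ and $0$ for $s>M$, the lemma follows.

In case 1), take $M=N$, choose $\kappa$ so that $\tau=1/(2AN)$, and put $\tau_s=\tau$. Let $\rho_s$ be the steps that the rule computes from the signals $T_s=-\tau$. They lie between $e^{-1/2}\rho_0$ and $e^{1/2}\rho_0$. Lemma 3 applies, and $F\ge c\tau^{2/q}\ge cN^{-\theta}$.

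In case 2), take $M=N$, $\tau_s=0$ and $\rho_s=\rho_0$, and choose $\kappa$ so that $N\tau=F$. Then $\kappa^{q-2}=c/N$, and $F\ge cN^{-2\nu/(1-\nu)}$.

In case 3), take $M=\lceil C_1N^\theta\rceil$, with $C_1$ fixed below, and choose $\kappa$ so that $\tau=1/(2aM)$. Put $\rho_s=\rho_{s-1}\exp(-a\tau_s)$, where

$$\tau_s=\tau\quad(s\le M),\qquad\tau_s=\min\{\kappa^2,\ k(\rho_{s-1}/2)^m\}\quad(s>M).$$

For large $N$ we have $M\le N$ and $\rho_s\ge\rho_{s-1}/2$, so conditions a)–c) hold. The steps with $s\le M$ add up to at least $M\rho_0/2$.

The later steps with $\tau_s=\kappa^2$ decrease geometrically. Their sum is at most $\rho_0/(a\kappa^2)=O(M^\theta)=o(M)$. Each of the remaining steps increases $\rho_s^{-m}$ by at least $mak2^{-m}$. The $j$-th of them is therefore at most $Cj^{-1/m}$, and their sum is at most $CN^\theta$, with $C$ independent of $C_1$.

For sufficiently large $C_1$, the points $x^0,\dots,x^M$ thus carry at least $3/4$ of the weight in $\bar x^N$. Lemma 3 gives

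$$f(\bar x^N)-f^*\ge F/4\ge cM^{-\theta}\ge cN^{-\theta^2}.$$

The theorem is proved.

**Note.** For $\nu\le\sqrt5-2$, the exponent in case 2) is attained by the best iterate of the following rule, which knows $N$ and $\nu$. Keep the step $\rho_0$ until the first negative $T_s$, and from then on use $\rho=N^{-(1-\nu)/2}$.

Suppose that the change occurs by iteration $N/2$. The last two terms of (2.5) are then at most $C\rho^{1+m}$, and summation gives an error $O(N^{-(1+\nu)/2})$.

Otherwise, $0\le D_s\le\varepsilon_s-\varepsilon_{s+1}$ throughout the first half of the run. Summing (2.6) from $s$ to $2s-1$ gives

$$\varepsilon_{2s}\le C\big[s^{-1}+(\varepsilon_s/s)^\theta\big].$$

Induction over powers of two yields $\varepsilon_s\le Cs^{-\theta/(1-\theta)}$, and $\theta/(1-\theta)=2\nu/(1-\nu)$.

## 5. Arbitrarily slow convergence of the iterates

Theorem 2 of /1/ concerns the points $x^s$ themselves. No rate can be attached to that assertion.

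**Theorem 4.** Fix $a,\rho_0>0$ and the constants $t,c_1,c_2$. For any positive sequence $\omega_s\to0$, there is a problem of class $S$ in one variable on which the method (1.1), (1.2) satisfies $|x^s-x^*|\ge\omega_s$ for infinitely many $s$.

**Proof.** Put $h=\min\{c_2/2,\ c_1/(3t)\}$, $X=[-h,h]$ and $x^0=h$. Call a function $g$ admissible if

- $g(x)=2tx-th$ for $x\le0$;
- on $(0,h]$, the function $g(x)-2tx$ is positive, continuous and non-decreasing, and $g(h)=3th$.

An admissible $g$ is the left derivative of a function of class $S$ with $x^*=0$. Call $g$ simple if, in addition, $g(x)/x$ is bounded on $(0,h]$. From a point $x^s\le0$ the method moves to the right, and

$$x^{s+1}-x^s\ge h\min\{1,t\rho_s\}.\tag{5.1}$$

**Lemma 4.** For simple $g$, from some iteration onwards the points $x^s$ are positive and decrease to zero, and the steps increase.

**Proof.** Suppose that $x^s\le0$ infinitely often. By (5.1), the inequality $D_s\ge t|\Delta_s|^2$ and Lemma 1, we then have $w_s\to0$, and hence $\rho_s\to0$.

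Since $g(x)/x$ is bounded, a sufficiently late positive iterate is followed by another positive iterate. All late iterates must therefore be non-positive. But then $T_s>0$ and the steps increase, which is a contradiction.

Thus the iterates are eventually positive. From then on $T_s>0$ and $x^{s+1}\le(1-2t\rho_s)x^s$. This proves the lemma.

Start with $g(x)=3tx$ on $(0,h]$. We modify $g$ in stages, keeping it simple.

At stage $k$, apply Lemma 4, and let $\rho_*$ be the step at the start of the final positive part of the trajectory. Choose an index $s_k$ in this part, later than all the indices used at previous stages. Take it so large that $z=x^{s_k}$ is smaller than $h/k$ and than every earlier positive iterate, and that

$$\omega_s\le\tfrac12h\min\{1,\ t\rho_*e^{-ac_1c_2}\},\qquad s\ge s_k.$$

Put $b=g(z)-2tz>0$, and replace $g$ on $(0,z)$ by $2tx+b$. The trajectory up to $s_k$ is unchanged. As long as the later iterates remain positive, the steps increase, and each iterate lies at least $\rho_*b$ to the left of the preceding one. There is therefore a first index $j\ge s_k$ with $x^{j+1}\le0$.

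Put $y=x^j$, and replace $g$ on $(0,y)$ by $xg(y)/y$. The new function is simple, and the trajectory up to $j+2$ is unaffected by this second change. Since $\rho_{j+1}\ge\rho_*e^{-ac_1c_2}$, inequality (5.1) gives $|x^s|\ge\omega_s$ for $s=j+1$ or $s=j+2$. This ends the stage.

Each later stage changes $g$ only to the left of all the positive iterates already fixed, on intervals that shrink to zero. The limit function is admissible, and its trajectory contains all the excursions just constructed. The theorem is proved.

## 6. Comparison with other step controls, and recommendations

In the deterministic case, the ideal step of /1, Section 1/ is that of exact line search. To estimate its performance in $H_\nu$, take a small fixed $h>0$ and put

$$f(x)=\frac{L|x_1|^{1+\nu}}{2(1+\nu)}+\frac{Lu^\nu}2x_2,\qquad X=[-h,h]\times[0,h],\qquad u=\frac h{4N},\qquad x^0=(u,h).$$

At the points $(\pm u,x_2)$ the gradients are orthogonal and are proportional to $(\pm1,1)$. Each line search therefore reverses $x_1$ and lowers $x_2$ by $2u$. The first $N$ iterates have $x_2\ge h/2$, so every average of them has error at least $cN^{-\nu}$.

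For a worst-case error $N^{-p}$ in class $H_\nu$, the exponents are as follows.

| Step control and output | Exponent $p$ | For $\nu=1/3$ |
|---|---|---|
| Rule (1.2), Cesaro mean, unrestricted dimension | exactly $\theta^2$ | $1/4$ |
| Exact line search, any averaging | at most $\nu$ | $1/3$ |
| Rule (1.2), arithmetic mean, $n\ge3$ | exactly $\theta$ | $1/2$ |
| Any rule satisfying (3.1), any averaging, $n\ge3$ | at most $\theta$ | $1/2$ |
| Universal gradient methods /8, 9/ | at least $(1+\nu)/2$ | $2/3$ |

For all $0<\nu<1$ we have $\theta^2<\nu<\theta<(1+\nu)/2$. Three recommendations follow for deterministic problems.

1. Rule (1.2) should be used with the arithmetic mean. Neither the Cesaro mean nor the last iterate has an equally good guarantee.
2. In class $S$, a gain $a<8t/c_1^2$ secures the best order available under (3.1).
3. To attain the rate $N^{-(1+\nu)/2}$ for $\nu<\sqrt5-2$, a rule must be able to change the step even when $T_s=0$.

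We have not proved that (2.2) is sharp when $a\ge8t/c_1^2$. Nor have we determined the order for the Cesaro mean in a fixed dimension.
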